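# Estimating convolutions of densities from sums of several lengths: minimax rates and an arithmetic index

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the density of a sum of $m$ i.i.d. variables when, for each $k$ in a fixed finite set $\mathcal K$, we observe $n$ independent sums of $k$ such variables. Let $\kappa$ be the smallest element of $\mathcal K$ such that the greatest common divisor of the elements up to $\kappa$ divides $m$. If the density of a summand ranges over a Sobolev ball of smoothness $\beta>0$, the minimax mean integrated squared error has the exact order $n^{-\min(1,\rho)}$, with $\rho=(m-1/(2\beta+1))/\kappa$. When no such element exists, the target is not identifiable on the ball. Nothing is assumed about the zeros of the characteristic function. We also find the exact order for summands in $[0,1]$ and balls of large enough radius. If $\kappa\ge m$ is finite and exceeds $\min\mathcal K$, this support restriction improves the rate by a power of $\log n$, with an iterated logarithm at one critical smoothness. Unless $m=\min\mathcal K$, our estimators attain these rates without knowing $\beta$.

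*AMS 2020 Subject Classifications:* 62G07, 62G20.

**Keywords.** Convolution of densities. Grouped data. Minimax rate. Adaptive estimation.

## 1 Introduction

### 1.1 Problem statement and motivations

Nonparametric estimators of the law of a total of $m$ insurance claims usually start from individual claims. Often, however, only totals are recorded, because payments are pooled or individual amounts are confidential. The number of claims in a recorded total need not be the number of interest. Which totals carry information about which others, and how much?

Let $f$ be an unknown density on $\mathbb R$ and $\star_k f$ its $k$-fold convolution. Fix an integer $m\ge1$ and a nonempty finite set $\mathcal K$ of positive integers. We observe independent variables

$$Y_{k,v}\ \text{ with density }\star_k f,\qquad k\in\mathcal K,\quad v\in\{1,\dots,n\},\tag{1.1}$$

and we wish to estimate $g=\star_m f$.

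### 1.2 Previous work

For individual data, $\mathcal K=\{1\}$, root-$n$ estimators of $g$ were studied by Frees (1994), Saavedra and Cao (2000), Schick and Wefelmeyer (2004) and Giné and Mason (2007). Our starting point is Chesneau, Comte and Navarro (2013), who invert a truncated $m$-th power of the empirical characteristic function. For $m\ge2$ and Sobolev smoothness $\beta$, they give the squared $\mathbb L_2$-rate $1/n$ when $\beta\ge1/(2m(m-1))$ and a slower upper bound otherwise.

The case $\mathcal K=\{k\}$, $m=1$ is density estimation from grouped data (Linton and Whang, 2002). Meister (2007) obtained optimal rates under two-sided bounds on the characteristic function, and showed that its zeros can destroy identifiability. Duval and Kappus (2016) assume a second moment and a characteristic function whose modulus lies between the orders $|t|^{-b}$ and $|t|^{-b'}$. They obtain the rate $(\log n/n)^{(2b'-1)/(2kb)}$, which is optimal up to the logarithm for $b'>1$. Their estimator follows a continuous branch of the $k$-th root from the origin, and so requires the absence of zeros. We know of no minimax theory for general $\mathcal K$ and $m$.

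### 1.3 Contributions and relation to prior work

Define

$$\kappa=\min\{k\in\mathcal K:\ \gcd(\mathcal K\cap[1,k])\text{ divides }m\},\qquad\min\emptyset=\infty.\tag{1.2}$$

We prove that the minimax rate over a Sobolev ball depends on $\mathcal K$ only through $\kappa$, and that it is parametric exactly when $\kappa<m$. For example, totals of 5 and 7 claims yield the density of a total of 8 claims at the rate $1/n$ for every $\beta>0$, although no total of 8 claims can be formed by adding observations. Also, two coprime lengths give a polynomial rate for $f$ itself, without the lower bounds on the characteristic function used for grouped data.

The reason is that the samples of lengths below $\kappa$ determine the characteristic function only up to a root of unity. The sample of length $\kappa$ is the first that resolves this ambiguity well enough to determine the $m$-th power.

For bounded claims, we show that a single root of unity serves on each frequency interval of length proportional to $\log n$. Selecting one root per interval gives the logarithmic gain, and a matching lower bound shows that the gain is exact.

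Several tools are borrowed. The empirical characteristic function is thresholded in Ammous, Dedecker and Duval (2023), and our frequency-dependent threshold is modelled on the wavelet thresholds of Delyon and Juditsky (1996). We also use Remez's inequality, Assouad's method, and the classical cut-off functions obtained by convolving many uniform densities (Hörmander, 1983, Chapter 1).

### 1.4 Paper organization

Two estimators are defined in Section 2. Their risks and the minimax rates are stated in Section 3, and examples follow in Section 4. Section 5 contains the proofs.

## 2 Estimation procedure

### 2.1 Notations

We write $f^*(t)=\int f(x)e^{-itx}dx$, $\varphi=f^*$ and $\|f\|_{(\beta)}^2=\int(1+t^2)^\beta|f^*(t)|^2dt$. For $\beta,L>0$, let $\mathcal D(\beta,L)$ be the set of densities with $\|f\|_{(\beta)}^2\le L$, and $\mathcal D_0(\beta,L)$ the subset of those supported in $[0,1]$. The minimax risk over a class $\mathcal F$ is

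$$\mathcal R_n(\mathcal F)=\inf_{\hat g}\sup_{f\in\mathcal F}\mathbb E\big(\|\hat g-\star_m f\|_2^2\big).$$

Set

$$p=\min\mathcal K,\qquad M=\max\mathcal K,\qquad s=\frac1{2\beta+1},\qquad\rho=\frac{m-s}{\kappa}.$$

Exactly one of the following cases occurs, since $\kappa=p$ means that $p$ divides $m$.

| (i) | (ii) | (iii) | (iv) |
|---|---|---|---|
| $\kappa<m$ | $m=p\ (=\kappa)$ | $p<\kappa<\infty$ and $m\le\kappa$ | $\kappa=\infty$ |

We have $\rho>1$ in (i) and $\rho<1$ in (ii) and (iii). In case (iii), put

$$\Lambda_n=\begin{cases}(\log n)^{-\min(\rho,\,1-s)}&\text{if }\rho\ne1-s,\\ (\log\log n/\log n)^{\rho}&\text{if }\rho=1-s.\end{cases}$$

The group of $d$-th roots of unity is $\mathbb U_d$. Distinct elements of it are at distance at least $4/d$. Finally, $\hat\varphi_k(t)=n^{-1}\sum_{v=1}^ne^{-itY_{k,v}}$ is the empirical estimator of $\varphi(t)^k$.

### 2.2 Estimator

Suppose that $\kappa<\infty$. Let $\hat z(t)$ be the lexicographically smallest minimizer over $|z|\le1$ of

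$$\max_{k\in\mathcal K,\,k\le\kappa}|z^k-\hat\varphi_k(t)|.$$

For $T\ge1$, set $\tau(t)=16\sqrt{\log(e+|t|/T)/n}$ and

$$\hat g_T(x)=\frac1{2\pi}\,\mathrm{Re}\int\hat z(t)^m\,\mathbf 1_{\{|\hat z(t)|^p>\tau(t)\}}\,e^{itx}dt.\tag{2.1}$$

The integrand vanishes for large $|t|$.

### 2.3 A selection method for the roots of unity

The second estimator is designed for claims in $[0,1]$, in cases (iii) and (iv). Put

$$\mathcal K_-=\{k\in\mathcal K:k<\kappa\},\qquad q=\max\mathcal K_-,\qquad d=\gcd\mathcal K_-.$$

By (1.2), $d$ does not divide $m$, so $d\ge2$. Let

$$b_n=n^{-1/(2q+1)},\qquad\eta=\frac1{7M^2\log(4M)},\qquad\ell=\frac{\eta e^{-1/\eta}}{5M}\log n.$$

For integers $j$ with $|j|\le n^{\log n}$, let $I_j$ and $I_j'$ be the intervals with centre $j\ell$ and respective lengths $\ell$ and $3\ell$. Let $\mathcal I=\bigcup_jI_j'$.

Enumerate the probability measures with finitely many rational atoms in $[0,1]$ and rational weights. Let $\tilde\varphi$ be the Fourier transform of the first one for which

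$$\max_{k\in\mathcal K_-}\ \sup_{t\in\mathcal I}|\tilde\varphi(t)^k-\hat\varphi_k(t)|$$

is within $n^{-1/2}$ of its infimum over this family.

In case (iii), select, with a fixed rule for ties,

$$\hat\omega_j\in\operatorname*{argmin}_{\omega\in\mathbb U_d}\int_{I_j'}|\hat\varphi_\kappa-(\omega\tilde\varphi)^\kappa|^2,$$

and set

$$\check G=\sum_j(\hat\omega_j\tilde\varphi)^m\,\mathbf 1_{I_j}\mathbf 1_{\{|\tilde\varphi|>db_n\}}.$$

In case (iv), set $\check G=\tilde\varphi^m\mathbf 1_{I_0}$. In both cases the estimator is

$$\check g(x)=\frac1{2\pi}\,\mathrm{Re}\int\check G(t)e^{itx}dt.\tag{2.2}$$

It uses neither $\beta$ nor $L$. It is a theoretical procedure, and we make no claim about its computational cost.

## 3 Results

The statements below concern model (1.1) and sufficiently large $n$. Constants may depend on $\mathcal K$, $m$, $\beta$ and $L$.

### 3.1 Performances of $\hat g_T$

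**Proposition 3.1** *Assume that $\kappa<\infty$.*

***Upper bound for the global $\mathbb L_2$-risk.*** *If $g\in\mathbb L_2(\mathbb R)$, then*

$$\mathbb E\big(\|\hat g_T-g\|_2^2\big)\le C\left(\int|\varphi|^{2m}\Big(1\wedge\frac1{n|\varphi|^{2\kappa}}\Big)+\int_{\{|\varphi|^p\le2\tau\}}|\varphi|^{2m}+\frac T{n^{m/p}}\right).\tag{3.1}$$

***Rates of convergence.*** *Uniformly over $f\in\mathcal D(\beta,L)$, this risk is at most $Cr_n$, with*

| Case | (i) | (ii) | (iii) |
|---|---|---|---|
| $T$ | $1$ | $n^{s/p}$ | $1$ |
| $r_n$ | $n^{-1}$ | $n^{-\rho}$ | $n^{-\rho}$ |

### 3.2 Performances of $\check g$

**Proposition 3.2** *Uniformly over $f\in\mathcal D_0(\beta,L)$, the risk $\mathbb E(\|\check g-g\|_2^2)$ is at most $Cn^{-\rho}\Lambda_n$ in case (iii), and at most $C(\log n)^{-2m\beta}$ in case (iv).*

### 3.3 Minimax rates

Let $L_\beta$ be the infimum of $\|\psi\|_{(\beta)}^2$ over the $C^\infty$ densities $\psi$ with compact support in $(0,1)$.

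**Theorem 3.1** *Let $\beta,L>0$, and assume $L>L_\beta$ for the last row. The minimax risks have the following exact orders.*

| Case | (i) | (ii) | (iii) | (iv) |
|---|---|---|---|---|
| $\mathcal R_n(\mathcal D(\beta,L))$ | $n^{-1}$ | $n^{-\rho}$ | $n^{-\rho}$ | $1$ |
| $\mathcal R_n(\mathcal D_0(\beta,L))$ | $n^{-1}$ | $n^{-\rho}$ | $n^{-\rho}\Lambda_n$ | $(\log n)^{-2m\beta}$ |

*In case (iv), $g$ is not identifiable on $\mathcal D(\beta,L)$.*

Together with the two propositions, this shows that adaptation to $(\beta,L)$ costs only a constant factor outside case (ii).

**Remark 3.1** For $\mathcal K=\{1\}$ and $m=1$, we recover the classical rate $n^{-2\beta/(2\beta+1)}$. For $\mathcal K=\{1\}$ and $m\ge2$, case (i) applies for all $\beta>0$. The slower rate given for small $\beta$ by Chesneau, Comte and Navarro (2013) is therefore not minimax on the Sobolev ball.

## 4 Examples

The following rates over $\mathcal D(\beta,L)$ are read from Theorem 3.1.

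| $\mathcal K$ | $m$ | $\kappa$ | Minimax rate |
|---|---|---|---|
| $\{5,7\}$ | $1,2,3,4,6,7$ | $7$ | $n^{-(m-s)/7}$ |
| $\{5,7\}$ | $5$ | $5$ | $n^{-(5-s)/5}$ |
| $\{5,7\}$ | $\ge8$ | $5$ or $7$ | $n^{-1}$ |
| $\{6,10,15\}$ | $12$ | $6$ | $n^{-1}$ |
| $\{6,10,15\}$ | $13$ | $15$ | $n^{-(13-s)/15}$ |
| $\{6,10,15\}$ | $14$ | $10$ | $n^{-1}$ |

The rate is thus not monotone in $m$, and an observed length can be harder to estimate than an unobserved one.

The critical case for bounded claims occurs, for instance, when $\mathcal K=\{3,4\}$, $m=2$ and $\beta=1/4$. The rate is then $(\log\log n/(n\log n))^{1/3}$.

The theorem also answers a design question. Suppose that we want $f$ itself, and that every released total must contain at least $k\ge2$ claims. Then $\kappa\ge k+1$. Among all fixed admissible sets $\mathcal K$, the choice $\{k,k+1\}$ therefore gives the best rate over $\mathcal D(\beta,L)$, namely $n^{-2\beta/((k+1)(2\beta+1))}$.

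## Conclusion and perspectives

On a Sobolev ball, the index $\kappa$ determines how well the observed totals predict a total of $m$ claims. We leave open the rates when the lengths grow with $n$, and the construction of a fast algorithm that achieves the logarithmic gain for bounded claims.

## 5 Proofs

The letters $C$ and $c$ denote positive constants, independent of $n$ and $f$, that may change between occurrences. Hoeffding's inequality, applied to real and imaginary parts, gives

$$\mathbb P\big(|\hat\varphi_k(t)-\varphi(t)^k|>y\big)\le4e^{-ny^2/4}.\tag{5.1}$$

### 5.1 Intermediary results

**Lemma 5.1** *Let $J$ be a finite set of positive integers, with maximum $q'$ and greatest common divisor $d'$. Let $z,w\in\mathbb C$ satisfy $r=\max(|z|,|w|)\in(0,1]$, and let $\Delta=\max_{k\in J}|z^k-w^k|$. Then some $\omega\in\mathbb U_{d'}$ satisfies*

$$|z-\omega w|\le C\min(r,r^{1-q'}\Delta)\le C\Delta^{1/q'}.$$

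*In particular, if $d'$ divides $m$, then $|z^m-w^m|\le C\min(r^m,r^{m-q'}\Delta)$.*

**Proof of Lemma 5.1.** By symmetry, assume that $|z|=r$, and put $u=w/z$. Then $|u|\le1$ and $|1-u^k|\le r^{-q'}\Delta$ for $k\in J$.

By Bézout's identity, $d'=k_1-k_2$, where $k_1$ and $k_2$ are nonnegative integer combinations of the elements of $J$. Since $|1-xy|\le|1-x|+|1-y|$ for $|x|\le1$,

$$\prod_{\omega\in\mathbb U_{d'}}|1-\omega u|=|1-u^{d'}|\le|1-u^{k_1}|+|1-u^{k_2}|\le Cr^{-q'}\Delta.$$

All factors but the smallest are at least $2/d'$. The smallest is therefore at most $\min(2,Cr^{-q'}\Delta)$, and multiplying by $r$ gives the first claim. The second follows from $|z^m-(\omega w)^m|\le mr^{m-1}|z-\omega w|$. □

**Lemma 5.2** *If $f\in\mathcal D(\beta,L)$ and $a>0$, then $\int(|\varphi|\wedge a)^{2m}\le Ca^{2(m-s)}$. If $f\in\mathcal D_0(\beta,L)$ and $R>0$, then $\int_{|t|\ge R}|\varphi|^{2m}\le CR^{-2m\beta}$.*

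**Proof of Lemma 5.2.** Splitting at $|t|=R$ bounds the first integral by $2Ra^{2m}+La^{2m-2}R^{-2\beta}$. Take $R=a^{-2s}$.

For the second claim, let $\chi\in C_c^\infty$ equal $1$ on $[0,1]$, so that $2\pi\varphi=\varphi\star\chi^*$. The inequality $1+t^2\le2(1+y^2)(1+(t-y)^2)$ and Cauchy–Schwarz give $|\varphi(t)|\le C|t|^{-\beta}$. Apply this to the factor $|\varphi|^{2m-2}$. □

**Lemma 5.3** *Let $F$ be the Fourier transform of a complex measure on $[0,M]$ with total variation at most $2$.*

*(a) If $E\subset I_j'$ has measure at least $3\ell/M$, then $\sup_{I_j'}|F|\le Cn^{1/(7M^2)}(\sup_E|F|+1/n)$.*

*(b) We have $\sup_{I_j}|F|^2\le C\big(\int_{I_j'}|F|^2+1/n\big)$.*

**Proof of Lemma 5.3.** Let $D=\lceil\eta\log n\rceil$, and let $Q$ be the Taylor polynomial of $F$ at $j\ell$ of degree $D-1$. Since $|F^{(D)}|\le2M^D$, we have on $I_j'$

$$|F-Q|\le2\Big(\frac{3eM\ell}{2D}\Big)^D\le2e^{-D/\eta}\le\frac2n.$$

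Remez's inequality (Borwein and Erdélyi, 1995, Section 5.1) implies that

$$\sup_{I_j'}|Q|\le\big(4|I_j'|/|E|\big)^{D-1}\sup_E|Q|.$$

It extends to complex coefficients by considering $\mathrm{Re}(e^{i\alpha}Q)$. As $(4M)^{D-1}\le n^{1/(7M^2)}$, this proves (a).

The orthonormal Legendre polynomials on $[-1,1]$ are uniformly bounded on $[-1/3,1/3]$ (Szegő, 1975, Theorem 7.3.3). Expanding $Q$ in the rescaled basis and using Cauchy–Schwarz gives $\sup_{I_j}|Q|^2\le C(D/\ell)\int_{I_j'}|Q|^2$. Since $D/\ell\le C$, (b) follows. □

The next lemma is the source of the factor $\Lambda_n$ in both the upper and the lower bound.

**Lemma 5.4** *In case (iii), let $\lambda\asymp\log n$ and $L'>0$. Set $\theta=(m-1)/(\kappa-1)$, $v_-=n^{-1/\kappa}$, $v_+=\lambda^{1-1/\kappa}v_-$ and*

$$\Phi(v)=n^{-\theta}\min\big(v_+^{1-\theta},\ v^{1-\theta},\ v\,v_-^{-\theta}\big).$$

*(a) If $v_j\ge0$ and $\sum_{j\ge1}(j\lambda)^{2\beta}v_j\le L'$, then $\Phi(v_+)+\sum_{j\ge1}\Phi(v_j)\le Cn^{-\rho}\Lambda_n$.*

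*(b) There are a set of integers $\mathcal J\subset[1,n^{s/\kappa}]$ and numbers $v_j\in[v_-,v_+]$ such that $\sum_{j\in\mathcal J}(j\lambda)^{2\beta}v_j\le L'$ and $\sum_{j\in\mathcal J}\Phi(v_j)\ge cn^{-\rho}\Lambda_n$.*

**Proof of Lemma 5.4.** Put $N_\pm=\lambda^{s-1}v_\pm^{-s}$ and $V_\pm=N_\pm\Phi(v_\pm)$. Both $N_\pm$ grow polynomially in $n$, and $N_-/N_+=\lambda^{s(1-1/\kappa)}$. Using $2\beta s=1-s$, we find

$$(N_\pm\lambda)^{-2\beta}=N_\pm v_\pm,\qquad V_+=(n\lambda)^{-\rho},\qquad V_-=n^{-\rho}\lambda^{-(1-s)},$$

and

$$1-s-\rho=(1-1/\kappa)(1-s-\theta).$$

Thus $n^{-\rho}\Lambda_n\asymp\max(V_+,V_-)$, except in the critical case $\theta=\rho=1-s$.

(a) The term $\Phi(v_+)$ and the indices $j\le N_+$ contribute at most $2V_+$. The indices $j>N_-$ contribute at most

$$n^{-\theta}v_-^{-\theta}L'(N_-\lambda)^{-2\beta}=L'V_-.$$

If $\theta=0$, the remaining indices contribute at most $L'(N_+\lambda)^{-2\beta}=L'V_+$. If $\theta>0$, Hölder's inequality bounds their contribution by

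$$Cn^{-\theta}\Big(\sum_{N_+<j\le N_-}(j\lambda)^{-2\beta(1-\theta)/\theta}\Big)^\theta.$$

This is at most $CV_+$ if $\theta<1-s$, at most $CV_-$ if $\theta>1-s$, and at most $C(\log\lambda/(n\lambda))^\theta$ if $\theta=1-s$.

(b) Let $c_1>0$ be small. Outside the critical case, choose the sign for which $V_\pm$ is larger, and take $v_j=v_\pm$ for $1\le j\le c_1N_\pm$.

In the critical case, let $\mu=(c_1/\log\lambda)^s$ and take

$$v_j=\frac{c_1}{j(j\lambda)^{2\beta}\log\lambda}=v_-\Big(\frac{\mu N_-}j\Big)^{1/s},\qquad\mu N_+\le j\le\mu N_-.$$

These numbers lie in $[v_-,v_+]$, and $\Phi(v_j)=(n\lambda)^{-\rho}\mu/j$. Both requirements follow from $\sum_j1/j\asymp\log\lambda$. □

We need Assouad's lemma (see Tsybakov, 2009, Chapter 2) on a large subset of a cube. Let $H^2(f_1,f_2)=\int(\sqrt{f_1}-\sqrt{f_2})^2$. For $d\ge2$, a finite set $\mathcal J$ and $\omega\in\mathbb U_d^{\mathcal J}$, let $\omega^{(j)}$ be obtained by multiplying the $j$-th coordinate by $\zeta=e^{2i\pi/d}$.

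**Lemma 5.5** *Let $G$ contain at least three quarters of $\mathbb U_d^{\mathcal J}$, let $f_\omega\in\mathcal F$ for $\omega\in G$, and let $(A_j)_{j\in\mathcal J}$ be disjoint Borel sets. Suppose that, whenever $\omega$ and $\omega'=\omega^{(j)}$ belong to $G$,*

$$\max_{k\in\mathcal K}H^2(\star_kf_\omega,\star_kf_{\omega'})\le\frac Cn,\qquad\int_{A_j}|(f_\omega^*)^m-(f_{\omega'}^*)^m|^2\ge\delta_j.$$

*Then $\mathcal R_n(\mathcal F)\ge c\sum_j\delta_j$.*

**Proof of Lemma 5.5.** For such a pair, the two laws of the data have Hellinger affinity at least $(1-C/(2n))^{n|\mathcal K|}\ge c$. Le Cam's inequality then gives $\int\min(d\mathbb P_\omega,d\mathbb P_{\omega'})\ge c$. Hence every estimator satisfies

$$\mathbb E_\omega\int_{A_j}|\hat g^*-(f_\omega^*)^m|^2+\mathbb E_{\omega'}\int_{A_j}|\hat g^*-(f_{\omega'}^*)^m|^2\ge c\delta_j.$$

For each $j$, at least half of all $\omega$ give such a pair, and each point of $G$ occurs in at most two of these ordered pairs. Sum over the pairs and over $j$, divide by $d^{|\mathcal J|}$, and apply Parseval's theorem. □

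### 5.2 Proof of the main results

#### 5.2.1 Proof of Proposition 3.1

**Upper bound for the global $\mathbb L_2$-risk.** Fix $t$ and omit it from the notation. Let

$$\varepsilon=\max_{k\in\mathcal K,\,k\le\kappa}|\hat\varphi_k-\varphi^k|,\qquad\hat G=\hat z^m\mathbf 1_{\{|\hat z|^p>\tau\}}.$$

By (5.1), each moment of $\sqrt n\,\varepsilon$ is bounded. By minimality, $|\hat z^k-\varphi^k|\le2\varepsilon$ for $k\in\mathcal K\cap[1,\kappa]$.

Suppose first that $|\varphi|^p\le\tau/2$. If $|\hat z|^p>\tau$, then $\varepsilon>\tau/4$ and $|\hat z|^p\le4\varepsilon$. By Cauchy–Schwarz and (5.1),

$$\mathbb E|\hat G-\varphi^m|^2\le2|\varphi|^{2m}+Cn^{-m/p}e^{-n\tau^2/128}=2|\varphi|^{2m}+\frac{Cn^{-m/p}}{(e+|t|/T)^2}.$$

Suppose now that $|\varphi|^p>\tau/2\ge8/\sqrt n$. With $r=\max(|\varphi|,|\hat z|)$, we have $1\le(r/|\varphi|)^p\le1+\sqrt n\,\varepsilon$. Lemma 5.1 with $J=\mathcal K\cap[1,\kappa]$ therefore yields

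$$\mathbb E|\hat z^m-\varphi^m|^2\le C|\varphi|^{2m}\Big(1\wedge\frac1{n|\varphi|^{2\kappa}}\Big).$$

Thresholding adds at most $|\varphi|^{2m}\mathbb P(|\hat z|^p\le\tau)$. If $|\varphi|^p\le2\tau$, this is covered by the second term of (3.1). Otherwise,

$$\mathbb P(|\hat z|^p\le\tau)\le\mathbb P(\varepsilon>|\varphi|^p/4)\le\frac C{n|\varphi|^{2p}}\le\frac C{n|\varphi|^{2\kappa}}.$$

Integration in $t$ and Parseval's theorem give (3.1).

**Rates of convergence.** In case (i), we have $m\ge\kappa+1\ge p+1$. The two integrands in (3.1) are at most $|\varphi|^2/n$ and $4|\varphi|^2\tau^2$. Since $\int|\varphi|^2\log(e+|t|)\le C$, the risk is at most $C/n$.

In cases (ii) and (iii), the first integrand is at most $(|\varphi|\wedge n^{-1/(2\kappa)})^{2m}$. By Lemma 5.2, its integral is at most $Cn^{-\rho}$.

For the second integral, put $R=n^{s/p}$ and $\alpha=\tau(R)^{1/p}$. For $|t|\ge R$ we have $\tau(t)^2\le\tau(R)^2(1+\log(|t|/R))$, and so

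$$\tau(t)^{2(m-1)/p}\le C\alpha^{2m-2}(|t|/R)^{2\beta}.$$

Splitting at $|t|=R$, we bound the second integral by

$$C\big(R\alpha^{2m}+R^{-2\beta}\alpha^{2m-2}\big)\le Cn^{-(m-s)/p}\big(\log(e+R/T)\big)^{m/p}.$$

As $T\le R$, the last term of (3.1) obeys the same bound. This bound is $O(n^{-\rho})$, because $T=R$ and $p=\kappa$ in case (ii), while $p<\kappa$ in case (iii). □

#### 5.2.2 Proof of Proposition 3.2

**One root of unity per interval.** Let $\Omega$ be the event that $|\hat\varphi_k-\varphi^k|\le4\log n/\sqrt n$ on $\mathcal I$ for all $k\in\mathcal K_-$. These differences are $2M$-Lipschitz, and $|\mathcal I|\le Cn^{1+\log n}$. Applying (5.1) with $y=3\log n/\sqrt n$ on a grid of mesh $1/n$ gives

$$\mathbb P(\Omega^c)\le Cn^{2-(5/4)\log n}.$$

The loss never exceeds $C|\mathcal I|$, so $\Omega^c$ contributes $O(1/n)$ to the risk. By Lemma 5.2, so do the frequencies outside $\bigcup_jI_j$.

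The measures enumerated in Section 2.3 are weakly dense among the probability measures on $[0,1]$. Their transforms thus approximate $\varphi$ uniformly on $\mathcal I$. Consequently, on $\Omega$,

$$\max_{k\in\mathcal K_-}\sup_{\mathcal I}|\tilde\varphi^k-\varphi^k|\le\varepsilon_n:=9\log n/\sqrt n.$$

By Lemma 5.1, the $d$ sets $\{|\varphi-\omega\tilde\varphi|\le C\varepsilon_n^{1/q}\}$, $\omega\in\mathbb U_d$, cover $I_j'$. One of them meets $I_j'$ in measure at least $3\ell/M$. Apply Lemma 5.3(a) to the corresponding $F=\varphi-\omega\tilde\varphi$. Since

$$\frac1{2q}-\frac1{2q+1}\ge\frac1{6M^2},$$

we obtain on $\Omega$ an element $\omega_j\in\mathbb U_d$ such that

$$\sup_{I_j'}|\varphi-\omega_j\tilde\varphi|\le b_n.\tag{5.2}$$

Take the first such root in a fixed order. It depends only on $f$ and the samples indexed by $\mathcal K_-$.

**Case (iv).** Evaluating (5.2) at $t=0$ gives $\omega_0=1$. By Lemma 5.2, the loss on $\Omega$ is at most

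$$C(\ell b_n^2+\ell^{-2m\beta})\le C(\log n)^{-2m\beta}.$$

The rest of the proof concerns case (iii), on $\Omega$.

**Error with the correct root.** Let $t\in I_j$. If $|\tilde\varphi(t)|\le db_n$, then $|\varphi(t)|\le(d+1)b_n$ by (5.2), and $\check G(t)=0$.

Otherwise, (5.2) gives $|\varphi|>b_n$ and $|\tilde\varphi|\le2|\varphi|$ at $t$. The root $\omega$ supplied by Lemma 5.1 at $t$ satisfies $|\varphi-\omega\tilde\varphi|\le C\varepsilon_n^{1/q}\le b_n$. Hence $|\omega-\omega_j|<2/d$, and $\omega=\omega_j$. It follows that

$$|(\omega_j\tilde\varphi)^m-\varphi^m|\le C|\varphi|^{m-q}\varepsilon_n.$$

This is at most $C|\varphi|\varepsilon_n$ if $m>q$. It is at most $Cb_n^m$ if $m\le q$, since $\varepsilon_n\le b_n^q$.

Throughout $I_j$, we therefore have

$$|\check G-\varphi^m|^2\le C\Big((|\varphi|\wedge b_n)^{2m}+|\varphi|^2\varepsilon_n^2+|\varphi|^{2m}\mathbf 1_{\{\hat\omega_j^m\ne\omega_j^m\}}\Big).\tag{5.3}$$

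By Lemma 5.2, the first two terms have total integral $O(n^{-(m-s)/(q+1/2)}+\varepsilon_n^2)$. This is $o(n^{-\rho}\Lambda_n)$, because $q+1/2<\kappa$ and $\rho<1$.

**Probability of a wrong root.** Condition on the samples indexed by $\mathcal K_-$. In the Hilbert space $\mathbb L_2(I_j')$, let

$$E_j=\|\tilde\varphi^\kappa\|,\qquad u_j=\tilde\varphi^\kappa/E_j,\qquad\xi_j=\langle\hat\varphi_\kappa-\varphi^\kappa,u_j\rangle,\qquad y_j=\|\varphi^\kappa\|^2.$$

Both $E_j$ and $y_j$ are positive, by analyticity.

The variable $\xi_j$ is the centred empirical mean, over the sample of length $\kappa$, of the function $y\mapsto\int_{I_j'}e^{-ity}\overline{u_j(t)}\,dt$. This function has squared $\mathbb L_2(\mathbb R)$-norm $2\pi$. Since $\kappa\ge2$, we have $\|\star_\kappa f\|_\infty\le L/(2\pi)$. The sample of length $\kappa$ is independent of the conditioning, so $\mathbb E|\xi_j|^2\le L/n$.

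By (5.2) and Young's inequality, on $I_j'$,

$$|\varphi^\kappa-(\omega_j\tilde\varphi)^\kappa|\le\kappa(|\tilde\varphi|+b_n)^{\kappa-1}b_n\le|\tilde\varphi|^\kappa/d+Cb_n^\kappa.$$

As $\kappa\ge q+1$, we have $b_n^\kappa\sqrt\ell\le n^{-1/2}$. Hence

$$\|\varphi^\kappa-(\omega_j\tilde\varphi)^\kappa\|\le E_j/d+Cn^{-1/2}.\tag{5.4}$$

Suppose that $\hat\omega_j^m\ne\omega_j^m$. Since $\gcd(d,\kappa)$ divides $m$, we also have $\hat\omega_j^\kappa\ne\omega_j^\kappa$. By orthogonal projection on $u_j$, the root $\hat\omega_j$ minimizes $|\langle\hat\varphi_\kappa,u_j\rangle-\omega^\kappa E_j|$. Therefore

$$\frac4dE_j\le2\big|\langle\hat\varphi_\kappa,u_j\rangle-\omega_j^\kappa E_j\big|\le2\Big(\frac{E_j}d+Cn^{-1/2}+|\xi_j|\Big).$$

Thus $E_j\le C(n^{-1/2}+|\xi_j|)$, and (5.4) gives $y_j\le C(n^{-1}+|\xi_j|^2)$. By Markov's inequality,

$$\mathbb P\big(\Omega\cap\{\hat\omega_j^m\ne\omega_j^m\}\big)\le C\Big(1\wedge\frac1{ny_j}\Big).$$

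**Summation over the intervals.** It remains to bound $\sum_jU_j$, where

$$U_j=\Big(1\wedge\frac1{ny_j}\Big)\int_{I_j}|\varphi|^{2m}.$$

Let $v_j=\int_{I_j}|\varphi|^2$, and use the notation of Lemma 5.4 with $\lambda=\ell$. Two applications of Hölder's inequality, and Lemma 5.3(b) with $F=\varphi^\kappa$, give

$$\int_{I_j}|\varphi|^{2m}\le C\min\Big(\ell^{1-m/\kappa}y_j^{m/\kappa},\ \ v_j^{1-\theta}y_j^\theta,\ \ v_j(y_j+1/n)^{(m-1)/\kappa}\Big).$$

The three exponents of $y_j$ belong to $[0,1]$, so

$$U_j\le C\min\big(\ell^{1-m/\kappa}n^{-m/\kappa},\ v_j^{1-\theta}n^{-\theta},\ v_jn^{-(m-1)/\kappa}\big)=C\Phi(v_j).$$

Finally, $\Phi(v_0)\le\Phi(v_+)$ and $\sum_{j\ne0}(|j|\ell)^{2\beta}v_j\le4^\beta L$. Lemma 5.4(a), applied to the positive and to the negative indices, gives $\sum_jU_j\le Cn^{-\rho}\Lambda_n$. □

#### 5.2.3 Proof of Theorem 3.1

The upper bounds follow from Propositions 3.1 and 3.2, and from the zero estimator for $\mathcal D(\beta,L)$ in case (iv). We prove the lower bounds.

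**The parametric bound.** Each class contains a smooth, compactly supported density $\psi$ with $\|\psi\|_{(\beta)}^2<L$. For $\mathcal D(\beta,L)$, such a density is obtained by dilation. Let $\bar x$ be its mean, $\psi_1(x)=(x-\bar x)\psi(x)$ and $f=\psi+n^{-1/2}\psi_1$.

Then $f$ belongs to the class, and $|\star_kf-\star_k\psi|\le Cn^{-1/2}\star_k\psi$. The squared Hellinger distances are thus $O(1/n)$. Moreover, $\sqrt n((f^*)^m-(\psi^*)^m)$ converges in $\mathbb L_2$ to the nonzero entire function $m(\psi^*)^{m-1}\psi_1^*$. Lemma 5.5 with two points gives the lower bound $c/n$, which settles case (i).

**Random trigonometric polynomials.** In cases (iii) and (iv), take $d$ as in Section 2.3. In case (ii), take $d=m+1$. With $\zeta=e^{2i\pi/d}$, we always have

$$\zeta^m\ne1,\qquad\zeta^k=1\ \text{ for all }k\in\mathcal K\text{ with }k<\kappa.\tag{5.5}$$

Given disjoint sets $S_j\subset\{1,\dots,n\}$ of cardinalities $w_j$, and amplitudes $a_j\in(0,1]$, put

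$$P_\omega(x)=2\,\mathrm{Re}\sum_{j\in\mathcal J}a_j\omega_j\sum_{\nu\in S_j}e^{i\nu x}.$$

For $\omega$ uniform on $\mathbb U_d^{\mathcal J}$, the terms indexed by $j$ are independent and centred. Also, $|P_\omega'|\le2n^2$. Hoeffding's inequality at $n^3$ equally spaced points of a period shows that

$$\|P_\omega\|_\infty\le C\Big(\log n\sum_ja_j^2w_j^2\Big)^{1/2}+\frac Cn\tag{5.6}$$

on a set $G$ containing at least three quarters of all $\omega$. When there is a single frequency, we instead take $G=\mathbb U_d$ and use $\|P_\omega\|_\infty\le2a_j$.

**Lower bound over $\mathcal D(\beta,L)$.** Let $f_0$ be a dilated Fejér density such that $f_0^*$ is supported in $[-1/3,1/3]$ and $\|f_0\|_{(\beta)}^2\le L/2$. Take $S_j=\{j\}$ and $a_j=a$ for $1\le j\le N$, and set $f_\omega=f_0(1+P_\omega)$.

The translates of $f_0^*$ by integers have disjoint supports. Hence $\int f_\omega=1$, $\|f_\omega\|_{(\beta)}^2\le L/2+Ca^2N^{2\beta+1}$, and

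$$\star_kf_\omega(x)=\star_kf_0(x)\Big(1+2a^k\,\mathrm{Re}\sum_j\omega_j^ke^{ijx}\Big).\tag{5.7}$$

If $\kappa=\infty$, take $N=1$ and a small constant $a$. By (5.5) and (5.7), the densities $f_1$ and $f_\zeta$ give the same law to the data but have different $m$-fold convolutions. This proves nonidentifiability and the constant lower bound.

If $\kappa<\infty$, take $a=n^{-1/(2\kappa)}$ and $N=\lfloor c_1a^{-2s}\rfloor$, with $c_1$ small. Then $Na^2\log n\to0$. By (5.6), for $\omega\in G$ we have $f_\omega\ge f_0/2$, so $f_\omega\in\mathcal D(\beta,L)$ and $\star_kf_\omega\ge2^{-k}\star_kf_0$.

For a pair $\omega,\omega^{(j)}$ in $G$, (5.7) shows that the squared Hellinger distance is zero for observed lengths $k<\kappa$. For $k\ge\kappa$, it is at most $Ca^{2k}\le C/n$. Apply Lemma 5.5 with

$$A_j=[j-1/3,\,j+1/3],\qquad\delta_j=a^{2m}|1-\zeta^m|^2\int|f_0^*|^{2m}.$$

The resulting lower bound is $cNa^{2m}\ge cn^{-\rho}$.

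**Lower bound over $\mathcal D_0(\beta,L)$: construction.** Choose a density $\psi\in C_c^\infty(0,1)$ with $\|\psi\|_{(\beta)}^2<L$. Choose $x_0$ and $\delta,c_0>0$ such that $\psi$ is supported in $[\delta,1-\delta]$ and $\psi\ge c_0$ on $[x_0-3\delta,x_0+3\delta]$. Let $\chi$ be a smooth density supported in $[x_0-\delta/2,x_0+\delta/2]$.

Fix a small $\gamma\in(0,1)$, depending only on $m$ and $d$. Then fix $B\ge8e/\delta$ so large that

$$\sum_{\nu\ne0}|\chi^*(t-B\nu)|\le\gamma\qquad\text{for }|t|\le1.\tag{5.8}$$

Let $\lambda=\lceil(M+3)\log n\rceil$. Let $W$ be the convolution of $\lambda$ uniform densities on $[-\delta/(4\lambda),\delta/(4\lambda)]$ and one uniform density on $[-\pi/B,\pi/B]$. It is supported in $[-\delta/2,\delta/2]$, and $W^*(B\nu)=0$ for integers $\nu\ne0$. Furthermore,

$$|W^*(t)|\le\Big(\frac{4\lambda}{\delta|t|}\Big)^\lambda\le n^{-M-3}\qquad\text{for }|t|\ge B\lambda/2.\tag{5.9}$$

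Set

$$f_0=\psi\star W,\qquad u=\chi\star W,\qquad h_\omega(x)=u(x)P_\omega(Bx),\qquad f_\omega=f_0+h_\omega.$$

With $c_1>0$ small, choose the frequencies and amplitudes as follows.

- **Case (ii).** Take $N=\lfloor c_1n^{s/\kappa}\rfloor$, and $S_j=\{j\}$, $a_j=n^{-1/(2\kappa)}$ for $N<j\le2N$.
- **Case (iii).** Take $\mathcal J$ and $(v_j)$ from Lemma 5.4(b) with $L'=c_1$. Put
$$w_j=\big\lfloor(v_j/v_-)^{\kappa/(\kappa-1)}\big\rfloor\in[1,\lambda],\qquad a_j=(nw_j)^{-1/(2\kappa)},$$
and $S_j=\{2j\lambda+1,\dots,2j\lambda+w_j\}$. Then $v_j/2\le w_ja_j^2\le v_j$, and $w_ja_j^{2m}=n^{-\theta}(w_ja_j^2)^{1-\theta}\ge\Phi(v_j)/2$.
- **Case (iv).** Take the single frequency $\lambda$, with amplitude $c_1\lambda^{-\beta}$.

In each case, $S_j\subset[\lambda,n]$ and

$$\sum_j\sum_{\nu\in S_j}a_j^2\nu^{2\beta}\le Cc_1,\qquad\sum_jw_ja_j^{2m}\ge cr_n,\tag{5.10}$$

where $r_n$ is the claimed rate and $C$ does not depend on $c_1$.

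**Membership in the class.** In cases (ii) and (iii), $\sum_ja_j^2w_j^2\le C\lambda^2n^{-(1-s)/\kappa}$. In case (iv), the amplitude tends to zero. Thus $\|h_\omega\|_\infty\to0$ uniformly on $G$.

The function $h_\omega$ is supported in $[x_0-\delta,x_0+\delta]$, and its integral is zero because $W^*(B\nu)=0$. Also, $f_0\ge c_0$ on $[x_0-2\delta,x_0+2\delta]$. So for $\omega\in G$, $f_\omega$ is a density on $[0,1]$, and it is at least $c_0/2$ on the latter interval.

Since $|u^*|\le|\chi^*|$ and $\chi^*$ decreases rapidly,

$$\sup_t\sum_{\nu\in\mathbb Z}|u^*(t-B\nu)|\le C.\tag{5.11}$$

Cauchy–Schwarz, (5.11) and (5.10) then give

$$\|h_\omega\|_{(\beta)}^2\le C\sum_j\sum_{\nu\in S_j}a_j^2\int(1+t^2)^\beta|\chi^*(t-B\nu)|\,dt\le Cc_1.$$

As $\|f_0\|_{(\beta)}\le\|\psi\|_{(\beta)}$, we have $f_\omega\in\mathcal D_0(\beta,L)$ for small $c_1$.

**Hellinger distances.** Write

$$f_\omega^*=f_0^*+\sum_j\big(\omega_jF_j^++\bar\omega_jF_j^-\big),\qquad F_j^\pm(t)=a_j\sum_{\nu\in S_j}u^*(t\mp B\nu).$$

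This is a sum of at most $2n+1$ elementary terms, indexed by $0$ and the integers $\pm\nu$. Each is bounded by $1$ and has bounded $\mathbb L_2$-norm. By (5.9), a product of such terms has $\mathbb L_2$-norm at most $Cn^{-M-3}$ whenever two of its indices differ by at least $\lambda$. In the expansion of $(f_\omega^*)^k$, $k\le M$, the norms of these products sum to $O(n^{-3})$. In particular,

$$\|\star_kf_\omega-\star_kf_0-\star_kh_\omega\|_2\le Cn^{-3}.\tag{5.12}$$

Let $\omega$ and $\omega'=\omega^{(j)}$ belong to $G$, and let $k\in\mathcal K$.

In cases (iii) and (iv), the sets $\pm S_j$ are at mutual distances at least $\lambda$. Up to $O(n^{-3})$ in $\mathbb L_2$, the function $(h_\omega^*)^k$ therefore equals $\sum_j(\omega_j^k(F_j^+)^k+\bar\omega_j^k(F_j^-)^k)$. Since $|F_j^\pm|\le Ca_j$ and $\int|F_j^\pm|\le Ca_jw_j$,

$$\|\star_kf_\omega-\star_kf_{\omega'}\|_2^2\le C|1-\zeta^k|^2w_ja_j^{2k}+Cn^{-6}\le C/n.$$

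Here we used (5.5) for $k<\kappa$, and $w_ja_j^{2\kappa}=1/n$ for $k\ge\kappa$.

In case (ii), all amplitudes equal $a=n^{-1/(2\kappa)}$. We have $|h_\omega^*|\le Ca$ by (5.11), and $\|h_\omega^*-h_{\omega'}^*\|_2\le Ca$. The same squared distance is thus at most $Ca^{2k}+Cn^{-6}\le C/n$, because $k\ge\kappa$.

Now $\star_kh_\omega$ and $\star_kh_{\omega'}$ are supported in $\Gamma=[k(x_0-\delta),k(x_0+\delta)]$. On $\Gamma$ we have $\star_kf_\omega\ge c$, by the lower bound on $f_\omega$. Using (5.12) outside $\Gamma$, we obtain

$$H^2(\star_kf_\omega,\star_kf_{\omega'})\le C\|\star_kf_\omega-\star_kf_{\omega'}\|_2^2+\int_{[0,k]\setminus\Gamma}|\star_kf_\omega-\star_kf_{\omega'}|\le\frac Cn.$$

**Separation.** Let $A_j=\bigcup_{\nu\in S_j}[B\nu-\gamma,B\nu+\gamma]$. These sets are disjoint. Take $\nu\in S_j$ and $|t-B\nu|\le\gamma$.

As $u$ is a density on $[0,1]$, we have $|u^*(t-B\nu)-1|\le\gamma$. The other elementary terms whose indices are at distance less than $\lambda$ from $\nu$ all have amplitude $a_j$. By (5.8), they contribute at most $\gamma a_j$. By (5.9), the remaining terms contribute at most $Cn^{-3}\le\gamma a_j$. Hence

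$$|f_\omega^*(t)-a_j\omega_j|\le3\gamma a_j,\qquad t\in A_j.$$

Since $\zeta^m\ne1$, for $\gamma$ small enough this gives

$$\int_{A_j}|(f_\omega^*)^m-(f_{\omega'}^*)^m|^2\ge cw_ja_j^{2m}.$$

Lemma 5.5 and (5.10) yield $\mathcal R_n(\mathcal D_0(\beta,L))\ge cr_n$. □

## References

- Ammous, S., Dedecker, J. and Duval, C. (2023). Adaptive directional estimator of the density in $\mathbb R^d$ for independent and mixing sequences. arXiv:2305.13572.
- Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.
- Chesneau, C., Comte, F. and Navarro, F. (2013). Fast nonparametric estimation for convolutions of densities. Preprint hal-00798766v1.
- Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.*, 3, 215–228.
- Duval, C. and Kappus, J. (2016). Nonparametric adaptive estimation for grouped data. arXiv:1606.01117.
- Frees, E. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.*, 89, 517–525.
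- Giné, E. and Mason, D.M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.*, 35, 1105–1145.
- Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.
- Linton, O. and Whang, Y.-J. (2002). Nonparametric estimation with aggregated data. *Econometric Theory*, 18, 420–468.
- Meister, A. (2007). Optimal convergence rates for density estimation from grouped data. *Statist. Probab. Lett.*, 77, 1091–1097.
- Saavedra, A. and Cao, R. (2000). On the estimation of the marginal density of a moving average process. *Canad. J. Statist.*, 28, 799–815.
- Schick, A. and Wefelmeyer, W. (2004). Root n consistent density estimators for sums of independent random variables. *J. Nonparametr. Statist.*, 16, 925–935.
- Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.
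- Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.
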